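\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{The resolution limit of highest-posterior-density regions in convex Bayesian models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncertainty in convex imaging problems is often reported through the highest-posterior-density (HPD) region, or through Pereyra's outer approximation of it, which is computed from the maximum-a-posteriori (MAP) estimate. This paper determines how tightly such regions can localise the true signal when the prior may be any finite-dimensional log-concave distribution chosen before seeing the data. We assume Gaussian noise and, at first, a linear forward operator that is bounded above and below. For every signal class that is closed under shrinkage and sign changes of coordinates, we give an explicit formula for the best worst-case squared distance from the truth to the farthest point of the HPD region. The formula is exact up to constants that depend on neither the class nor the dimension. For $k$-sparse vectors in $\R^n$ and noise level $\sigma$ it gives $\sigma^2k^{1/3}n^{2/3}$, and the optimal order is attained by an $\ell_1$ prior with a flattened top. By contrast, the MAP approximation under any log-concave prior, and the exact HPD region under a non-negative homogeneous penalty of fixed degree such as $\ell_1$ or total variation, do no better than least squares on a linear subspace. On symmetric convex classes with metric entropy $O(\varepsilon^{-\beta})$, HPD regions can attain the usual rate $\sigma^{4/(2+\beta)}$ whenever $\beta<2/3$, and this fails for some class at every $\beta\in(2/3,2)$. Finally, we obtain sharp rates for bounded planar images of bounded variation under smoothing operators of order less than two. For tomography these are $\sigma^{6/11}$ for HPD regions and $\sigma^{1/2}$ for their MAP approximation.
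\end{abstract}

\section{Introduction}\label{sec:intro}

Many imaging methods recover an unknown image by minimising the sum of a data misfit and a convex penalty, such as total variation \cite{ROF}, an $\ell_1$ norm of wavelet coefficients \cite{DJ}, or a convex function learnt from examples \cite{Liaudat}. In Bayesian terms the minimiser is the maximum-a-posteriori (MAP) estimate under a log-concave prior \cite{KS}. The same posterior distribution can then be used to ask which other images are compatible with the data.

Pereyra \cite{Pereyra} made this question tractable in high dimension. He showed that the highest-posterior-density (HPD) region of a log-concave posterior lies inside a level set whose threshold depends only on the optimal value of the MAP problem, the dimension and the credibility level. His region underlies methods for local error bars \cite{Cai}, for testing image structures \cite{Repetti}, and for uncertainty quantification with learnt priors \cite{Liaudat}.

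All these methods draw conclusions from the images that the region excludes. They are therefore informative only if the region excludes images that are far from the truth. The HPD region has minimal volume, but in high dimension volume says little about extent, and the error bounds of \cite{Pereyra} concern the threshold rather than the distance to the truth. A frequentist study of these regions is among the directions proposed in \cite{Pereyra}. Three basic questions arise. How small can an HPD region be made by a good choice of convex penalty? Which penalty achieves this? How much is lost by using the MAP approximation?

This paper answers the three questions, up to constant factors, for signal classes that are closed under shrinkage and sign changes of coordinates, observed in Gaussian noise through an operator that is bounded above and below. The optimisation runs over all finite-dimensional log-concave priors that do not depend on the data. The results also give sharp rates for some ill-posed problems. The table lists the orders of the worst-case squared errors in three examples, with noise level $\sigma$. The images are bounded, planar and of bounded variation (BV). The first column of rates is known, up to logarithms in the last two rows \cite{AM}. The other two are proved here.

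\begin{center}
\begin{tabular}{lccc}
\hline
 & point estimate & HPD region & MAP approximation\\
\hline
$k$-sparse denoising in $\R^n$ & $\sigma^2k\log(en/k)$ & $\sigma^2k^{1/3}n^{2/3}$ & $\sigma^2n$\\
BV denoising & $\sigma$ & $\sigma^{3/4}$ & $\sigma^{2/3}$\\
BV tomography & $\sigma^{2/3}$ & $\sigma^{6/11}$ & $\sigma^{1/2}$\\
\hline
\end{tabular}
\end{center}

The exponents for HPD regions come from a lower bound on the HPD threshold. On average over the noise, and in units of the noise level, the height of the threshold above the MAP value is at least of the order of the sum of the principal posterior \emph{standard deviations}, up to an additive constant. The posterior mean square spread is only the sum of their squares. A direction that the prior nearly suppresses thus costs the HPD region much more than it costs the posterior.

Section \ref{sec:setting} defines the models and the criterion. Section \ref{sec:main} contains the general theorems, their proofs and a comparison with earlier work. Section \ref{sec:examples} treats tomography and sparse signals, and Section \ref{sec:conclusion} discusses limitations and open problems.

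\section{Credible regions and their resolution}\label{sec:setting}

Let $x_0\in\ell_2$ be an unknown signal with finitely or countably many coordinates. We observe
$$y=Ax_0+\sigma w,$$
where $w$ is Gaussian white noise on a separable Hilbert space, $\sigma>0$ is known, and $A$ is linear with
\begin{equation}\label{riesz}
L^{-1}\|x\|\le\|Ax\|\le L\|x\|\qquad(x\in\ell_2)
\end{equation}
for some $L\ge1$. This covers denoising. It also covers ill-posed problems whose wavelet coefficients have been rescaled to match the operator, as in Section \ref{sec:tomo}.

A \emph{convex model} consists of an affine subspace $\X\subset\ell_2$ of finite dimension $N\ge0$ and a lower semicontinuous convex function $\phi:\X\to(-\infty,\infty]$ whose domain has non-empty interior in $\X$. The prior $e^{-\phi}$ may be improper. The posterior $\Pi_y$ has a density on $\X$ proportional to $e^{-g_y}$, where
$$g_y(x)=\frac{\|Ax\|^2}{2\sigma^2}-\frac{\langle y,Ax\rangle}{\sigma^2}+\phi(x).$$
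Only the projection of $y$ on the span of $A\X$ matters, so we treat $y$ and $w$ as finite-dimensional vectors when convenient. We write $\hat x(y)$ for the MAP estimate, $X$ for a draw from $\Pi_y$, and $m(y)$ and $\Sigma(y)$ for its mean and covariance.

Fix $\alpha\in(0,1)$. Both regions of interest have the form
\begin{equation}\label{level}
C(y)=\{x\in\X:\ g_y(x)\le\min g_y+\delta(y)\},
\end{equation}
and we call $\delta(y)$ the \emph{depth}. The HPD region $C^*_\alpha$ has the smallest depth $\delta^*(y)$ for which $\Pi_y(C(y))\ge1-\alpha$. The MAP approximation $\tilde C_\alpha$ has depth $N+\sqrt{16N\log(3/\alpha)}$, and it contains $C^*_\alpha$ when $\alpha>4e^{-N/3}$ \cite[Theorem 3.1]{Pereyra}. We also use the mean depth
$$D(y)=\E\{g_y(X)\mid y\}-\min g_y .$$

We measure the resolution of a region over a non-empty class $\Theta\subset\ell_2$ by the risk
\begin{equation}\label{risk}
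\Risk(C;\Theta)=\sup_{x_0\in\Theta}\ \E\sup_{x\in C(y)}\|x-x_0\|^2 .
\end{equation}
With probability at least $1-\eta$, the region excludes every image farther than $\sqrt{\Risk/\eta}$ from the truth. Enlarging it by this distance gives a frequentist confidence set of level $1-\eta$. For a set $I$ of coordinates, $\Risk_I$ denotes the smaller risk obtained by replacing $x-x_0$ with its coordinate projection $P_I(x-x_0)$.

Infima over models allow $\X$ and $\phi$ to depend on $\Theta$, $A$, $\sigma$ and $\alpha$, but not on $y$. The class $\Theta$ is \emph{solid} if $x\in\Theta$ and $|x_i'|\le|x_i|$ for all $i$ imply $x'\in\Theta$. A solid class need not be convex or bounded. Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $\alpha$ and $L$.

\section{Optimal HPD regions in convex models}\label{sec:main}

\subsection{The resolution limit}

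For thresholds $\lambda_i\in(0,\infty]$, define
\begin{equation}\label{T}
\T_\lambda(\Theta)=\sum_i\frac{\sigma^3}{\lambda_i}+\sup_{x\in\Theta}\sum_i\min(x_i^2,\lambda_i^2),
\qquad \T(\Theta)=\inf_\lambda\T_\lambda(\Theta).
\end{equation}
The second term is the familiar bias of soft thresholding. In the risk of a thresholding estimator, a null coordinate costs an amount that is exponentially small in $\lambda_i^2/\sigma^2$. The main result says that for an HPD region the cost is $\sigma^3/\lambda_i$.

\begin{theorem}\label{main}
Suppose that \eqref{riesz} holds and $\Theta$ is solid. Then
$$\inf_{\text{convex models}}\Risk(C^*_\alpha;\Theta)\asymp\T(\Theta).$$
More precisely:
\begin{enumerate}
\item[(i)] If all elements of $\Theta$ are supported in $I$, then every convex model satisfies $\Risk_I(C^*_\alpha;\Theta)\ge c\,\T(\Theta)$.
\item[(ii)] For every $\lambda$ there is a convex model, supported on coordinates with $\lambda_i<\infty$, for which $\Risk(C^*_\alpha;\Theta)\le C\,\T_\lambda(\Theta)$.
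\end{enumerate}
\end{theorem}

The proof of (i) has three steps. A small region must have small depth. Small depth bounds the sum of the posterior standard deviations. Finally, the posterior cannot follow a signal in directions where these deviations are too small. By rescaling, we take $\sigma=1$ in all lemmas and proofs of this section. We begin with some stability properties.

\begin{lemma}\label{basic}
In every convex model:
\begin{enumerate}
\item[(a)] $\|A\hat x(y')-A\hat x(y)\|\le\|y'-y\|$ and $g_y(\hat x(y'))-\min g_y\le\|y'-y\|^2$;
\item[(b)] $A\Sigma(y)A^*\preceq \mathrm{Id}$ and $\KL(\Pi_{y'}\|\Pi_y)\le\|y'-y\|^2/2$;
\item[(c)] $0\le\E\langle w,Am(w)\rangle\le2\E D(w)$;
\item[(d)] $1+D(y)\le2(1+\delta^*(y))/(1-\alpha)$, and $\log(1+D)$ is $2$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
Convexity of $\phi$ gives
\begin{equation}\label{strong}
g_y(x)-\min g_y\ge\tfrac12\|A(x-\hat x(y))\|^2 .
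\end{equation}
The two non-negative numbers $g_y(\hat x(y'))-\min g_y$ and $g_{y'}(\hat x(y))-\min g_{y'}$ add up to $\langle y'-y,A\hat x(y')-A\hat x(y)\rangle$. Together with \eqref{strong}, this proves (a).

The covariance bound in (b) is the Brascamp--Lieb inequality \cite{BL}. The relative entropy is a Bregman divergence of $y\mapsto\log\int e^{-g_y}$, whose Hessian is $A\Sigma(y)A^*$, so the second bound follows.

Integrating \eqref{strong} against $\Pi_y$ yields
\begin{equation}\label{trace}
\tr A\Sigma(y)A^*+\|A(m(y)-\hat x(y))\|^2\le2D(y).
\end{equation}
Gaussian integration by parts gives $\E\langle w,Am(w)\rangle=\E\tr A\Sigma(w)A^*$, which proves (c).

For (d), let $U$ be the sum of $g_y(X)-\min g_y$ and an independent standard exponential variable. Then $\E U=1+D(y)$. The density of $U$ at $s\ge0$ is proportional to $e^{-s}\vol\{g_y\le\min g_y+s\}$, which is log-concave by the Brunn--Minkowski inequality. Its survival function is therefore log-concave, and
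$$\Prob(U>s+s')\le\Prob(U>s)\,\Prob(U>s')\qquad(s,s'\ge0).$$
Iterating this inequality gives $\E U\le s/\Prob(U\le s)$. At $s=1+\delta^*(y)$ the denominator is at least $(1-\alpha)/2$, which proves the first claim. Integrating the inequality in $s$ and $s'$ gives $\E U^2\le2(\E U)^2$, so $\Var\{g_y(X)\mid y\}\le(1+D(y))^2$. Finally,
$$\nabla D(y)=\operatorname{Cov}\{AX,g_y(X)\mid y\}-A(m(y)-\hat x(y)).$$
By (b) and \eqref{trace}, $\|\nabla D\|\le(1+D)+\sqrt{2D}\le2(1+D)$.
\end{proof}

\begin{lemma}\label{shallow}
Let $\Theta$ be supported in $I$ and closed under multiplication by scalars in $[0,1]$. Let the region \eqref{level} be $C^*_\alpha$ or $\tilde C_\alpha$, and let $\rho>0$ be an upper bound for its risk $\Risk_I$. If $\Theta$ contains a vector of norm at least $4\sqrt\rho$, then
$$\Prob\{\delta(w)\le16L^2\rho\}\ge1/2 .$$
For the HPD region, it follows that $\E D(w)\le C\rho$.
\end{lemma}

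\begin{proof}
Choose $x_1\in\Theta$ of norm $4\sqrt\rho$. The region contains the MAP estimate, so by Markov's inequality each of the events
$$\sup_{x\in C(w)}\|P_Ix\|<2\sqrt\rho,\qquad\|P_I\hat x(w+Ax_1)-x_1\|<2\sqrt\rho$$
has probability at least $3/4$. When both occur, $\hat x(w+Ax_1)\notin C(w)$. Lemma \ref{basic}(a) then gives $\delta(w)<\|Ax_1\|^2\le16L^2\rho$.

For the HPD region, Lemma \ref{basic}(d) shows that the $2$-Lipschitz function $\log(1+D(w))$ has a median at most $\log\{C(1+\rho)\}$. Gaussian concentration gives $\E D(w)\le C(1+\rho)$. It remains to bound $\rho$ below. The event $\|P_I\hat x(y)\|<2\sqrt\rho$ has probability at least $3/4$ under the signal $0$ and at most $1/4$ under $x_1$. The total variation distance between these two laws is at most $\|Ax_1\|/2$, so $16L^2\rho\ge1$.
\end{proof}

The second step uses the slicing theorem of Klartag and Lehec \cite{KL}, in its equivalent form for log-concave densities: there is an absolute constant $c_0>0$ such that every log-concave density $f$ on $\R^k$ with covariance $\Gamma$ satisfies
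\begin{equation}\label{slicing}
\sup f\le c_0^{-k}(\det\Gamma)^{-1/2}.
\end{equation}

\begin{lemma}\label{key}
There is an absolute constant $C$ such that, in every convex model,
$$\E\tr\{(A\Sigma(w)A^*)^{1/2}\}\le C\,\E D(w).$$
\end{lemma}

\begin{proof}
We first show that a log-concave vector $Z$ with covariance $\Gamma$ can be coupled with a standard Gaussian vector $G$ so that
\begin{equation}\label{coupling}
\E\langle G,Z\rangle\ge c_1\tr\Gamma^{1/2},\qquad c_1=c_0/\sqrt{2\pi e}.
\end{equation}
Directions of zero variance contribute nothing and may be discarded. Use an eigenbasis of $\Gamma$, with standard deviations $s_1\ge s_2\ge\dots>0$. Take the Knothe--Rosenblatt coupling: given $Z_1,\dots,Z_{i-1}$, the coordinate $Z_i$ is the increasing image $\tau(G_i)$ of an independent standard normal variable. Conditionally,
$$\E\{G_i\tau(G_i)\}=\E\tau'(G_i)\ge\exp\E\log\tau'(G_i),$$
and $\E\log\tau'(G_i)$ is the entropy of $\tau(G_i)$ minus that of $G_i$. Write $h_i$ for the conditional differential entropy of $Z_i$ given its predecessors. A second application of Jensen's inequality gives $\E(G_iZ_i)\ge e^{h_i}/\sqrt{2\pi e}$.

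Put $u_i=h_i-\log(c_0s_i)$. The entropy of a density $f$ is at least $-\log\sup f$. Hence \eqref{slicing}, applied to $(Z_1,\dots,Z_k)$, shows that $u_1+\dots+u_k\ge0$ for every $k$. Since the $s_i$ decrease, summation by parts gives $\sum s_iu_i\ge0$. Therefore
$$\sum e^{h_i}=c_0\sum s_ie^{u_i}\ge c_0\sum s_i(1+u_i)\ge c_0\sum s_i,$$
which proves \eqref{coupling}.

Now let $F(y)=-\min g_y$. By definition, $\langle G,Ax\rangle\le F(G)+g_0(x)$ for all $G$ and $x$. Fix $w$ and apply \eqref{coupling} to $Z=AX$ with $X\sim\Pi_w$. As $g_0(x)=g_w(x)+\langle w,Ax\rangle$, we obtain
$$c_1\tr\{(A\Sigma(w)A^*)^{1/2}\}\le\E F(G)-F(w)+D(w)+\langle w,Am(w)\rangle .$$
The function $F$ grows at most quadratically, and the first two terms cancel on averaging over $w$. By Lemma \ref{basic}(c), the rest averages to at most $3\E D(w)$.
\end{proof}

The third step concerns an arbitrary log-concave measure. Let $e_i$ denote the coordinate vectors.

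\begin{lemma}\label{box}
Let $\nu$ be a log-concave probability measure on a finite-dimensional affine subspace of $\ell_2$, with mean $m$ and covariance $S^2$, where $S\succeq0$. Let $a_1,\dots,a_k\ge1$ and $M\ge1$. For each $\epsilon\in\{-1,1\}^k$, put $a_\epsilon=\sum_i\epsilon_ia_ie_i$, and let $\nu_\epsilon$ be a probability measure with mean $m_\epsilon$ and $\KL(\nu_\epsilon\|\nu)\le M\|a\|^2$. Then, for uniformly distributed $\epsilon$,
$$\E_\epsilon\|m_\epsilon-m-a_\epsilon\|^2+M\sum_{i=1}^ka_i^3S_{ii}\ge c_2\|a\|^2,$$
where $c_2\in(0,1)$ is an absolute constant.
\end{lemma}

\begin{proof}
Set $\theta=1/200$, $\kappa=120^{-2}$ and $c_2=\theta\kappa^2$, and suppose that the inequality fails. Translate so that $m=0$, and relabel so that $a_1\ge\dots\ge a_k$. Let $b_i=\theta/(Ma_i)$, and let $P_i$ be the spectral projection of $S$ for the interval $[0,b_i]$. These projections increase with $i$. The numbers $\eta_i=\|e_i-P_ie_i\|^2$ satisfy $\eta_i\le S_{ii}/b_i$, so
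\begin{equation}\label{eta}
\sum a_i^2\eta_i\le\kappa^2\|a\|^2 .
\end{equation}

\emph{Step 1: orthonormal directions of small variance.}
We examine $i=1,\dots,k$ in turn, and accept some indices together with unit vectors $q_i$ in the range of $P_i$. Let $Q_i$ be the projection on the span of the vectors accepted up to step $i$, with $Q_0=0$. Then $P_i-Q_{i-1}$ is an orthogonal projection. Accept $i$ if $\|(P_i-Q_{i-1})e_i\|^2\ge1-\kappa$, and in that case let $q_i$ be the normalisation of $(P_i-Q_{i-1})e_i$. The accepted vectors are orthonormal, with
$$\langle q_i,e_i\rangle\ge\sqrt{1-\kappa},\qquad\|Sq_i\|\le b_i .$$

Let $i\le l$. If $i$ is accepted, then $P_ie_i$ lies in the range of $Q_l$, so $\|Q_le_i\|^2\ge1-\eta_i$. If $i$ is rejected, then $\|Q_le_i\|^2\ge\|Q_{i-1}e_i\|^2\ge\kappa-\eta_i$. The sum of $\|Q_le_i\|^2$ over $i\le l$ is at most $\tr Q_l$, the number of indices accepted so far. Consequently
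$$\kappa\,\#\{i\le l:\ i\text{ is rejected}\}\le\sum_{i\le l}\eta_i\qquad\text{for every }l .$$
Let $J$ be the set of accepted indices. Summation by parts against the decreasing weights $a_i^2$, with \eqref{eta}, gives $\sum_{i\notin J}a_i^2\le\kappa\|a\|^2$.

The map $Qx=\sum_{i\in J}\langle q_i,x\rangle e_i$ is a contraction, and $\|Qe_i-e_i\|^2\le2\kappa$ for $i\in J$. Hence $\E_\epsilon\|Qa_\epsilon-(a_\epsilon)_J\|^2\le3\kappa\|a\|^2$, where a set as subscript denotes restriction to those coordinates. It follows that $\E_\epsilon\|Qm_\epsilon-(a_\epsilon)_J\|^2\le8\kappa\|a\|^2$. More than half of all sign vectors therefore belong to
$$\mathcal G=\{\epsilon:\ \|Qm_\epsilon-(a_\epsilon)_J\|\le5\sqrt\kappa\,\|a\|\}.$$

\emph{Step 2: a set of free signs.}
A set of indices is shattered by $\mathcal G$ if every sign pattern on it extends to an element of $\mathcal G$. Pajor's lemma \cite{Pajor} states that $\mathcal G$ shatters at least $|\mathcal G|$ sets. Since $|\mathcal G|>2^{k-1}$, some set and its complement are both shattered. Intersecting one of them with $J$ gives a shattered set $H\subset J$ with
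$$\sum_{i\in H}a_i^2\ge\tfrac12(1-\kappa)\|a\|^2\ge\tfrac14\|a\|^2 .$$

\emph{Step 3: integration by parts.}
Let $X\sim\nu$, let $\zeta_i$ be independent variables with density $e^{-|t|}/2$, and set $Y_i=\langle q_i,X\rangle+b_i\zeta_i$ for $i\in H$. The density $f=e^{-\psi}$ of $Y$ is log-concave, and $|\partial_i\psi|\le1/b_i$ almost everywhere. In particular $\|\nabla\psi\|\le M\|a\|/\theta$. The marginal density $f_i$ has variance at most $3b_i^2$, and a density of variance $v$ has supremum at least $(12v)^{-1/2}$. Thus
\begin{equation}\label{score}
\E|\partial_i\psi(Y)|=\int|\partial_if|\ge\int|f_i'|=2\sup f_i\ge\frac1{3b_i}.
\end{equation}

Write $p=M\|a\|^2$, so that $|H|\le p$, and put $z_\epsilon=(Qm_\epsilon)_H$. If $x_*$ minimises $\psi$, integrating the inequality $e^{-\psi(x)/2}\le e^{\psi(x_*)/2}f((x+x_*)/2)$ gives $\int e^{-\psi/2}\le2^{|H|}e^{\psi(x_*)/2}$. When $X$ is drawn from $\nu_\epsilon$ instead of $\nu$, the law of $Y$ has mean $z_\epsilon$ and relative entropy at most $p$ with respect to $f$. Jensen's inequality and the Gibbs variational inequality give
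$$\psi(z_\epsilon)\le2p+2\log\int e^{-\psi/2}\le\min\psi+4p .$$
By convexity, $\langle\nabla\psi(x),z_\epsilon\rangle\le4p+\langle\nabla\psi(x),x\rangle$ for all $\epsilon$ and almost all $x$. For each $x$, choose $\epsilon\in\mathcal G$ that agrees on $H$ with the signs of $\nabla\psi(x)$. Then
$$\sum_{i\in H}a_i|\partial_i\psi(x)|-\frac{5\sqrt\kappa\,p}{\theta}\le4p+\langle\nabla\psi(x),x\rangle .$$
Integrate against $f$, and use \eqref{score} and $\E\langle\nabla\psi(Y),Y\rangle=|H|\le p$. This gives $(1/12-5\sqrt\kappa)/\theta\le5$, that is, $200/24\le5$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $\rho>0$ be a finite upper bound for $\Risk_I(C^*_\alpha;\Theta)$. If every element of $\Theta$ has norm less than $4\sqrt\rho$, the choice $\lambda_i=\infty$ gives $\T(\Theta)\le16\rho$. Otherwise Lemma \ref{shallow} applies. Define
$$S(w)=(P_I\Sigma(w)P_I)^{1/2},\qquad t_i=\E\,S(w)_{ii}.$$
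By \eqref{riesz}, $\tr S(w)\le L\tr\{(A\Sigma(w)A^*)^{1/2}\}$. Lemmas \ref{shallow} and \ref{key} therefore give
\begin{equation}\label{sumt}
\sum_it_i\le C\rho .
\end{equation}

We next show that the posterior mean inherits the accuracy of the region. Fix $y$, and let $r=\sup_{x\in C^*_\alpha(y)}\|P_I(x-x_0)\|$. For a unit vector $v$, the log-concave variable $\langle v,P_I(X-x_0)\rangle$ lies in $[-r,r]$ with posterior probability at least $1-\alpha$. By \eqref{slicing} with $k=1$, its standard deviation is at most $Cr$. By Chebyshev's inequality, so is the absolute value of its mean. Hence
\begin{equation}\label{mean}
\E\|P_Im(Ax_0+w)-x_0\|^2\le C\rho\qquad(x_0\in\Theta).
\end{equation}

Fix $x\in\Theta$, and put $a_i=\min(|x_i|,c_3/t_i)$ with $c_3=c_2/(2L^2)$. Let $J$ be a finite set of indices with $a_i\ge1$. All vectors $a_\epsilon=\sum_{i\in J}\epsilon_ia_ie_i$ belong to $\Theta$. For each $w$, apply Lemma \ref{box} to the laws of $P_IX$ under $\Pi_w$ and $\Pi_{w+Aa_\epsilon}$. Lemma \ref{basic}(b) allows us to take $M=L^2$. Averaging over $w$ and using \eqref{mean} at $0$ and at $a_\epsilon$, we get
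$$c_2\sum_Ja_i^2\le C\rho+L^2\sum_Ja_i^3t_i\le C\rho+\frac{c_2}2\sum_Ja_i^2 .$$
Thus the indices with $a_i\ge1$ contribute at most $C\rho$ to $\sum a_i^2$.

The other indices contribute at most $\sum_i\min(x_i^2,1)$. On any finite set of coordinates, $\Theta$ contains the hypercube with entries $\pm\min(|x_i|,1)$, and the images under $A$ of adjacent vertices are at most $2L$ apart. Assouad's lemma \cite{Tsybakov} and \eqref{mean} give $\sum_i\min(x_i^2,1)\le C\rho$. Altogether,
$$\sum_i\min(x_i^2,t_i^{-2})\le c_3^{-2}\sum_ia_i^2\le C\rho .$$
With \eqref{sumt}, this shows that $\T_\lambda(\Theta)\le C\rho$ for $\lambda_i=1/t_i$.
\end{proof}

For the upper bound we look for a potential that is nearly constant on a convex body, and whose level sets grow slowly in volume beyond it.

\begin{lemma}\label{flat}
Let $g$ equal $g_y$ up to an additive constant. Suppose that $z+K\subset\X$ is a convex body and that $B\ge0$ satisfies
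\begin{enumerate}
\item[(a)] $g\le B$ on $z+K$;
\item[(b)] $g(x)\ge\|x-x_0\|^2/(4L^2)-B$ on $\X$;
\item[(c)] $\vol\{g\le s\}\le e^{B+s/2}\vol K$ for all $s\ge0$.
\end{enumerate}
Then $\delta^*(y)$ and $\sup_{x\in C^*_\alpha(y)}\|x-x_0\|^2$ are at most $C(1+B)$.
\end{lemma}

\begin{proof}
By (a), $\int e^{-g}\ge e^{-B}\vol K$. By (c), for $\gamma\ge0$,
$$\int_{g>\gamma}e^{-g}\le\int_\gamma^\infty e^{-s}\vol\{g\le s\}\,\mathrm ds\le2e^{B-\gamma/2}\vol K .$$
Hence $C^*_\alpha(y)\subset\{g\le4B+2\log(2/\alpha)\}$, and (b) gives both conclusions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
We may assume that $R=\T_\lambda(\Theta)$ is finite. If $\lambda_i^2>R$, then $|x_i|<\lambda_i$ throughout $\Theta$, so we can replace $\lambda_i$ by $\infty$ without increasing $\T_\lambda$. The set $J$ of remaining finite thresholds is finite, because $\sum1/\lambda_i\le R$. If $J$ is empty, take $\X=\{0\}$. Otherwise $R\ge1$, since $1/R\le\lambda_i\le\sqrt R$ on $J$. Raise to $1$ the thresholds that are below $1$. There are at most $R$ of them, so now $\T_\lambda\le2R$.

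Let $\X=\R^J$, $N=|J|$, $\tau=\sum_J1/\lambda_i$ and $\|x\|_\lambda=\sum_J\lambda_i|x_i|$. Define
\begin{equation}\label{prior}
K=\Big\{v:\ \|v\|_\lambda\le N,\ \sum_J\lambda_iv_i^2\le4\tau\Big\},\qquad
\phi(x)=4\min_{v\in K}\|x-v\|_\lambda .
\end{equation}
A uniform point of the ball $\{\|v\|_\lambda\le N\}$ satisfies $\E v_i^2\le2/\lambda_i^2$. By Markov's inequality, $K$ has at least half the volume of this ball. Therefore
\begin{equation}\label{growth}
\vol\{\|v\|_\lambda\le N+s\}\le2e^s\vol K\qquad(s\ge0).
\end{equation}

Fix $x_0\in\Theta$. Let $z\in\X$ retain those coordinates of $x_0$ with $|x_{0,i}|>\lambda_i$ and be zero elsewhere. Put
$$b^2=\sum_i\min(x_{0,i}^2,\lambda_i^2)=\|x_0-z\|^2+\sum_{z_i\ne0}\lambda_i^2\le2R .$$
The variables $\xi_i=\langle w,Ae_i\rangle$ are centred Gaussian with variance at most $L^2$. Up to an additive constant, the potential is
$$g(x)=\tfrac12\|A(x-x_0)\|^2-\langle\xi,x-z\rangle+\phi(x)-4\|z\|_\lambda .$$
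Write $x=z+u+v$, where $v\in K$ attains the minimum in \eqref{prior}. Let $\omega^2=\sum_J(|\xi_i|-2\lambda_i)_+^2$, which is at most $\sum_J|\xi_i|^3/\lambda_i$. Then
\begin{align*}
\phi(x)-4\|z\|_\lambda&\ge4\|u\|_\lambda-8b\|u\|, &
\langle\xi,u\rangle&\le2\|u\|_\lambda+\omega\|u\|,\\
|\langle\xi,v\rangle|&\le2\tau+\tfrac12\textstyle\sum_J\xi_i^2/\lambda_i, &
\|v\|^2&\le4\tau,
\end{align*}
and $\|u\|\le\|x-x_0\|+b+2\sqrt\tau$. Take $B=C\{R+\sum_J(\xi_i^2+|\xi_i|^3)/\lambda_i\}$ with $C\ge2$ sufficiently large. Young's inequality gives
\begin{equation}\label{lowerg}
g(x)\ge\|x-x_0\|^2/(4L^2)+2\|u\|_\lambda-B .
\end{equation}

This proves condition (b) of Lemma \ref{flat}. On $z+K$ we have $\phi\le4\|z\|_\lambda$, and the two bounds on $v$ hold throughout $K$, which gives (a). By \eqref{lowerg}, $g(x)\le s$ implies $\|x-z\|_\lambda\le N+(s+B)/2$, so \eqref{growth} gives (c). Since $1+\E B\le CR$, the proof is complete.
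\end{proof}

Two remarks help to interpret Theorem \ref{main}. First, the lower bound applies to the diameter of any HPD region that has frequentist coverage. Suppose that, for all $x_0\in\Theta$, the region contains $x_0$ with probability at least $1/2$ and has mean squared diameter at most $\Delta$. Then $\|\hat x-x_0\|\le2\sqrt\Delta$ with probability at least $1/4$. Lemma \ref{basic}(a) and Gaussian concentration give $\E\|\hat x-x_0\|^2\le C(\Delta+\sigma^2)$, and hence $\Delta+\sigma^2\ge c\,\T(\Theta)$.

Second, the penalty \eqref{prior} is a weighted $\ell_1$ distance to a simple convex set, so its MAP estimate is the solution of an explicit convex program. The proof also bounds $\E\delta^*(y)$ by $CR$ uniformly over $\Theta$. The level set of depth $CR/\eta$ therefore contains the HPD region with probability at least $1-\eta$. By (a) and (b) of Lemma \ref{flat}, its risk is $O(R/\eta)$. This set can be computed without sampling.

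\subsection{The cost of the MAP approximation and of homogeneous priors}

Let $d_N(\Theta)$ be the Kolmogorov width: the infimum, over linear subspaces of dimension at most $N$, of the largest distance from a point of $\Theta$ to the subspace. Up to constants, the best risk of least squares on a subspace is
$$\W(\Theta)=\inf_{N\ge0}\{N\sigma^2+d_N(\Theta)^2\}.$$
Call a convex model \emph{$q$-homogeneous}, where $q\ge1$, if $\X$ is linear, $\phi\ge0$, and $\phi(tx)=t^q\phi(x)$ for all $t>0$. Examples are $\ell_1$, total-variation and centred Gaussian priors with arbitrary weights, with or without a positivity constraint.

\begin{theorem}\label{linear}
Suppose that \eqref{riesz} holds and that $\Theta$ is closed under multiplication by scalars in $[0,1]$. Then
$$\inf_{\text{convex models}}\Risk(\tilde C_\alpha;\Theta)\asymp\W(\Theta),\qquad
\inf_{q\text{-homogeneous models}}\Risk(C^*_\alpha;\Theta)\asymp\W(\Theta),$$
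where the constants in the second relation also depend on $q$. If $\Theta$ is supported in $I$, both lower bounds hold for $\Risk_I$.
\end{theorem}

\begin{proof}
For the upper bounds, take $\phi=0$ on a subspace $\X$ of dimension $N$. Both depths are at most $CN$, and $\E\|A(\hat x-x_0)\|^2\le N+L^2\operatorname{dist}(x_0,\X)^2$. Now use \eqref{strong} and \eqref{riesz}.

For the lower bounds, let $\rho>0$ bound $\Risk_I$. If all elements of $\Theta$ have norm less than $4\sqrt\rho$, then $\W\le d_0^2\le16\rho$. Otherwise Lemma \ref{shallow} applies. Every point of $\Theta$, including $0$, is within $\sqrt\rho$ of the affine space $P_I\X$, so $d_N(\Theta)^2\le4\rho$. It remains to show that $N\le C\rho$.

For $\tilde C_\alpha$ this follows directly from Lemma \ref{shallow}, since the depth is at least $N$. In a homogeneous model, differentiating $\int e^{-g_w(tx)}\mathrm dx=t^{-N}\int e^{-g_w(x)}\mathrm dx$ at $t=1$ gives
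$$N=\E\{\|AX\|^2+q\phi(X)\mid w\}-\langle w,Am(w)\rangle .$$
Since $\min g_w\le g_w(0)=0$, we also have
$$\E\{\tfrac12\|AX\|^2+\phi(X)\mid w\}\le D(w)+\langle w,Am(w)\rangle .$$
Averaging and using Lemma \ref{basic}(c), we get $N\le3\max(2,q)\,\E D(w)$. Lemma \ref{shallow} completes the proof.
\end{proof}

For the standard homogeneous penalties, computing the exact HPD threshold by Monte Carlo thus cannot improve on the best rate available from the MAP approximation. When $\T(\Theta)$ is of smaller order than $\W(\Theta)$, attaining it requires changing both the penalty and the threshold.

\subsection{General convex classes}

We now drop the reference to coordinates. Let $\mathcal N(\Theta,\varepsilon)$ be the number of balls of radius $\varepsilon$ needed to cover $\Theta$. When $\log\mathcal N(\Theta,\varepsilon)\asymp\varepsilon^{-\beta}$ as $\varepsilon\to0$, the minimax squared error of estimation has order $\sigma^{4/(2+\beta)}$ \cite{YB}.

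\begin{theorem}\label{entropy}
Suppose that \eqref{riesz} holds and $\sigma\le1$. Let $\Theta$ be compact, convex and symmetric, with $\log\mathcal N(\Theta,\varepsilon)\le C_0\varepsilon^{-\beta}$ for all $\varepsilon>0$. If $0<\beta<2/3$, then the uniform prior on some finite-dimensional convex body satisfies
$$\Risk(C^*_\alpha;\Theta)\le C\sigma^{4/(2+\beta)},$$
where $C$ depends on $\alpha$, $L$, $\beta$ and $C_0$. For every $\beta\in(2/3,2)$ there is such a class on which the risk of every convex model exceeds this order by a positive power of $1/\sigma$.
\end{theorem}

\begin{proof}
Let $\beta<2/3$ and $r=\sigma^{-\beta/(2+\beta)}\ge1$. After rescaling to unit noise, the entropy bound reads $C_0r^2(r/\varepsilon)^\beta$, and we need risk $O(r^2)$. Project $\Theta$ orthogonally on a finite-dimensional subspace in such a way that no point moves by more than $r$. The image $\Theta'$ obeys the same entropy bound. Let $\X$ be its span, of dimension $N$. The case $N=0$ is trivial.

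Choose $Q>1$ with $4Q^{3\beta/2-1}\le1/2$, and set
$$V_j=\{v\in\Theta':\|v\|\le rQ^{-j}\},\qquad t_j=4^jQ^{\beta j},\qquad K=\sum_{j=0}^Jt_jV_j,$$
where $J$ is large enough that $2^JN\le t_J$. For a set $V$, write $Z(V)=\sup_{v\in V}\langle w,Av\rangle$. Dudley's entropy bound \cite{GN} gives $\E Z(V_j)\le Cr^2Q^{-j(1-\beta/2)}$. By the choice of $Q$, and by Gaussian concentration for the last inequality,
\begin{equation}\label{widths}
\sup_{v\in K}\|v\|\le2r,\qquad\E Z(K)\le Cr^2,\qquad\E Z(V_0)^2\le Cr^4 .
\end{equation}

The function $f(t)=\log\vol(\sum_jt_jV_j)$ is concave by the Brunn--Minkowski inequality. It is smooth and increasing for positive coefficients, because the volume is a polynomial with non-negative coefficients. The set $V_j$ can be covered by $\exp(Cr^2Q^{\beta j})$ balls of radius $rQ^{-j-1}$ centred in $V_j$, and hence by as many translates of $2V_{j+1}$. For $j<J$ it follows that
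\begin{align*}
f(t)&\le Cr^2Q^{\beta j}+f(t-t_je_j+2t_je_{j+1})\\
&\le Cr^2Q^{\beta j}+f(t)-t_j\partial_jf(t)+2t_j\partial_{j+1}f(t).
\end{align*}
Thus $\partial_jf(t)\le Cr^24^{-j}+2\partial_{j+1}f(t)$. Homogeneity of volume gives $\sum_jt_j\partial_jf(t)=N$, so $\partial_Jf(t)\le2^{-J}$. Iterating, we obtain $\partial_0f(t)\le Cr^2$, and concavity gives
\begin{equation}\label{slow}
\vol(K+sV_0)\le e^{Cr^2s}\vol K\qquad(s\ge0).
\end{equation}

Take the uniform prior on $\Theta'+K$. Let $x_0\in\Theta$ have projection $z$. A point of the support can be written as $x=z+u+v$ with $u\in2\Theta'$ and $v\in K$. Then $u\in(2+\|u\|/r)V_0$ and $\|u\|\le\|x-x_0\|+3r$. On the support, up to a constant,
$$g(x)=\tfrac12\|A(x-x_0)\|^2-\langle w,A(u+v)\rangle .$$
Conditions (a) and (b) of Lemma \ref{flat} hold with $B=C_1\{r^2+Z(K)+Z(V_0)^2/r^2\}$ for any sufficiently large $C_1$. By (b),
$$\{g\le s\}\subset z+K+\big(5+2L\sqrt{s+B}/r\big)V_0 .$$
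By \eqref{slow}, this set has volume at most $\exp\{Cr^2+(s+B)/2\}\vol K$, with $C$ independent of $C_1$. Increasing $C_1$ gives (c), and \eqref{widths} gives $\E B\le Cr^2$.

For the last assertion, take the Besov body of Corollary \ref{besov} below with $p=1$ and $s=1/\beta\in(1/2,3/2)$. Its entropy has order $\varepsilon^{-\beta}$ \cite{ET}, and the effective smoothness in that corollary is $\frac32(s-\frac12)<s$.
\end{proof}

\subsection{Connections with earlier work}

The threshold in \cite{Pereyra} rests on the concentration of information for log-concave vectors \cite{BM}, for which sharp constants are given in \cite{FMW}. These results bound the depth from above by a quantity of order $N$. Lemma \ref{key} bounds it from below in terms of the posterior covariance. The frequentist accuracy of Bayesian imaging methods has been studied experimentally in \cite{Thong}.

The closest theoretical results concern posterior contraction. Castillo, Schmidt-Hieber and van der Vaart \cite{CSV} show that the posterior of the lasso can be far more diffuse than the error of its mode, and \cite{BDPP} gives related bounds for other shrinkage priors. Agapiou and Wang \cite{AW} show that Gaussian priors are limited to the linear minimax rate on Besov bodies. On the positive side, rescaled Laplace priors contract at the minimax rate for truths in the one-dimensional space $B^s_{11}$ with $s>1$ \cite[Section 5]{ADH}; see also \cite{AW,DFG}. Contraction does not control the farthest point of an HPD region. Indeed, every finite truncation of those Laplace priors falls under Theorem \ref{linear}, and for $1<s<3/2$ Corollary \ref{besov} rules out the minimax rate for the HPD regions of all convex models. We know of no earlier result that identifies the best size of HPD regions over all log-concave priors.

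Several ingredients are classical. Solid classes are the setting in which Donoho, Liu and MacGibbon \cite{DLM} studied linear and projection estimators. The coupling in \eqref{coupling} is the one used by Talagrand for the Gaussian transportation inequality \cite{Talagrand}. The passage from most sign patterns to all patterns on a large subset, in Lemma \ref{box}, goes back to Elton \cite{Elton} and Pajor \cite{Pajor}.

\section{Applications}\label{sec:examples}

The lower bounds below use one calculation. Suppose that $\Theta$ contains every vector that has $k$ non-zero entries, each equal to $\pm u$, among $n$ given coordinates. Then
\begin{equation}\label{block}
\T(\Theta)\ge\min(ku^2,\sigma^2k^{1/3}n^{2/3}),\qquad
\W(\Theta)\ge\tfrac12\min(ku^2,\sigma^2n).
\end{equation}
To see this, replace the supremum over $\Theta$ by the average over these vectors. Each of the $n$ coordinates contributes to \eqref{T} at least
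$$\sigma^3/\lambda_i+(k/n)\min(u^2,\lambda_i^2)\ge\min\{ku^2/n,\ \sigma^2(k/n)^{1/3}\}.$$
Likewise, the average squared distance to a subspace of dimension $N$ is at least $ku^2(1-N/n)$.

\subsection{Tomographic reconstruction of images of bounded variation}\label{sec:tomo}

Let $\mathcal B$ be the set of functions on $\R^2$ that are supported in $[0,1]^2$, are bounded by $1$ in absolute value, and have total variation at most $1$. Fix an orthonormal basis of compactly supported $C^3$ wavelets, and let $\mathcal L\subset L^2(\R^2)$ be the closed span of the basis functions whose support meets the square. This space contains all square-integrable images on the square, and in particular all pixel discretisations. In place of \eqref{riesz}, assume that $A$ smooths by $\mu$ derivatives:
\begin{equation}\label{smoothing}
\|Ax\|\asymp\|x\|_{H^{-\mu}}\qquad(x\in\mathcal L).
\end{equation}
Denoising has $\mu=0$, and the Radon transform has $\mu=1/2$ \cite[Theorem II.5.1]{Natterer}. Models now have $\X\subset\mathcal L$, and the risk \eqref{risk} is measured in $L^2$.

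\begin{theorem}\label{bv}
Suppose that \eqref{smoothing} holds with $0\le\mu<2$. As $\sigma\to0$,
$$\inf_{\text{convex models}}\Risk(C^*_\alpha;\mathcal B)\asymp\sigma^{3/(4+3\mu)},\qquad
\inf_{\text{convex models}}\Risk(\tilde C_\alpha;\mathcal B)\asymp\sigma^{2/(3+2\mu)},$$
with constants independent of $\sigma$. For each fixed $q$, the second order is also the best risk of $C^*_\alpha$ over $q$-homogeneous models.
\end{theorem}

\begin{proof}
Let $x_j$ be the vector of coefficients at level $j\ge0$, with the scaling functions placed in level $0$. It has $O(4^j)$ entries. We use the standard estimates \cite{GN,Meyer}
$$\|x\|_{H^{-\mu}}^2\asymp\sum_j4^{-\mu j}\|x_j\|^2,\qquad
\|x_j\|_\infty\le C2^{-j}\ \text{ and }\ \|x_j\|_1\le C\ \text{ for }x\in\mathcal B .$$
In particular, $\|x_j\|^2\le C2^{-j}$ on $\mathcal B$. In the coordinates $\xi_j=2^{-\mu j}x_j$, the operator extends to $\ell_2$ and satisfies \eqref{riesz}. Both regions are unaffected by this linear change of coordinates.

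For large $j$, choose a set $I$ of $n\asymp4^j$ wavelets of level $j$ with disjoint supports inside the square. Each has supremum norm $O(2^j)$ and total variation $O(1)$. Hence $\mathcal B$ contains every combination of at most $k=2^j$ of them with coefficients bounded by $c2^{-j}$. This subclass is solid, and $\|x-x_0\|_{L^2}^2\ge4^{\mu j}\|P_I(\xi-\xi_0)\|^2$. Theorem \ref{main}(i), Theorem \ref{linear} and \eqref{block} give the respective lower bounds
$$c\min\{2^{-j},\ \sigma^22^{j(5/3+2\mu)}\}\qquad\text{and}\qquad c\min\{2^{-j},\ \sigma^22^{j(2+2\mu)}\}.$$
Balancing the two terms in each gives the stated orders.

For the upper bounds, any $x$ supported on levels at most $J$ satisfies
\begin{equation}\label{invert}
\|x-x_0\|_{L^2}^2\le4^{\mu J}\|\xi-\xi_0\|^2+C2^{-J}\qquad(x_0\in\mathcal B).
\end{equation}
Apply Theorem \ref{main}(ii), in the coordinates $\xi$, to the solid class defined by the two coefficient bounds above. Take $2^{-J}\asymp\sigma^{3/(4+3\mu)}$. Use the threshold $\lambda_j=\sigma^{3/2}2^{j(1+\mu/2)}$ on each level $j\le J$, and $\infty$ on higher levels. Since $\min(t^2,\lambda^2)\le\lambda|t|$ and $\mu<2$,
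$$\T_\lambda\le C\sum_{j\le J}\sigma^{3/2}2^{j(1-\mu/2)}+C2^{-J(1+2\mu)}\le C2^{-J(1+2\mu)} .$$
By \eqref{invert}, the $L^2$ risk is $O(2^{-J})$. For the remaining claims, the flat prior on levels at most $J$ gives both regions the risk $O(\sigma^24^J+2^{-J(1+2\mu)})$ in the coordinates $\xi$. Take $2^{-J}\asymp\sigma^{2/(3+2\mu)}$ and use \eqref{invert} again.
\end{proof}

\subsection{Sparse and spatially inhomogeneous signals}

\begin{corollary}\label{sparse}
Suppose that \eqref{riesz} holds, and let $\Theta$ be the set of vectors in $\R^n$ with at most $k$ non-zero entries, where $1\le k\le n$. The optimal risk of $C^*_\alpha$ has order $\sigma^2k^{1/3}n^{2/3}$. The optimal risk of $\tilde C_\alpha$, and that of $C^*_\alpha$ over $q$-homogeneous models for fixed $q$, have order $\sigma^2n$.
\end{corollary}

\begin{proof}
Let $u\to\infty$ in \eqref{block}. For the upper bounds, take $\lambda_i=\sigma(n/k)^{1/3}$ and $N=n$. Then apply Theorems \ref{main} and \ref{linear}.
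\end{proof}

In the worst case over sparse signals, the HPD region of an $\ell_1$ prior is therefore no smaller in order than that of the flat prior, whatever fixed value the regularisation parameter takes.

For Besov bodies, group the coordinates into levels $x_j\in\R^{2^j}$, $j\ge0$. Let $1\le p<2$ and $s'=s+1/2-1/p>0$.

\begin{corollary}\label{besov}
Suppose that \eqref{riesz} holds and $s\ne3s'/2$. Let $\Theta$ be solid, with
$$\Big\{x:\ \sum_j2^{js'}\|x_j\|_p\le1\Big\}\subset\Theta\subset\Big\{x:\ \sup_j2^{js'}\|x_j\|_p\le1\Big\}.$$
As $\sigma\to0$, the optimal risk of $C^*_\alpha$ has order
$$\sigma^{4\bar s/(2\bar s+1)},\qquad\bar s=\min(s,3s'/2),$$
and that of $\tilde C_\alpha$ has order $\sigma^{4s'/(2s'+1)}$. The constants also depend on $s$ and $p$.
\end{corollary}

\begin{proof}
On a level of size $n=2^j$, apply \eqref{block} with $u=n^{-s'}k^{-1/p}$. Put $n_1=\sigma^{-2/(2s+1)}$ and $n_2=\sigma^{-3/(3s'+1)}$, so that $n_1\le n_2$. The choices $k=n\asymp n_1$ and $k=1$, $n\asymp n_2$ give
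$$\T(\Theta)\ge c\max\{\sigma^{4s/(2s+1)},\ \sigma^{6s'/(3s'+1)}\}.$$

For the upper bound, use $\lambda=\sigma$ on levels with $n\le n_1$ and $\lambda=\infty$ on levels with $n>n_2$. These cost $O(\sigma^2n_1)$ and $O(n_2^{-2s'})$ in total, which are the two orders above. An intermediate level costs at most
$$\inf_{\lambda>0}\{\sigma^3n/\lambda+n^{-ps'}\lambda^{2-p}\}\le2\{\sigma^{3(2-p)}n^{2-p-ps'}\}^{1/(3-p)} .$$
This bound has the same two orders at $n=n_1$ and $n=n_2$. It is geometric in $j$, with ratio different from $1$ because $s\ne3s'/2$. Its sum is therefore controlled by its endpoint values.

For $\W$, use \eqref{block} with $k=1$, and truncate at $n\asymp\sigma^{-2/(2s'+1)}$ for the upper bound.
\end{proof}

The minimax rate for estimation corresponds to the smoothness $s$, and the linear minimax rate to $s'$ \cite{DJ}. HPD regions can thus increase the effective smoothness of linear methods by a factor of at most $3/2$.

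\section{Conclusion}\label{sec:conclusion}

For solid signal classes and operators satisfying \eqref{riesz}, the best resolution of HPD regions in convex models is given by the threshold functional \eqref{T}. The best resolution of their MAP approximation is given by Kolmogorov widths. In sparse denoising and in tomography of images of bounded variation the two differ polynomially, and both fall polynomially short of the accuracy of point estimation. The usual homogeneous penalties do not reach the HPD limit in these problems, whereas the flat-topped penalty \eqref{prior} does.

The results have several limitations. They concern worst-case orders of magnitude, and the constants have not been optimised. The upper bounds place the region near the truth, but do not assert that the unenlarged region contains it. Priors tuned on the data and operators with a null space, such as subsampled Fourier measurements, are not covered. For classes that are not solid, Theorem \ref{entropy} identifies the critical entropy exponent but gives no general formula and does not treat $\beta=2/3$. Extending \eqref{T} in these directions, and testing flat-topped penalties on real images, are natural next steps.

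\end{document}
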